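\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
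\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{On Perfect Classification of HDLSS Data\\ with Unknown Groups of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the high dimension, low sample size (HDLSS) regime, the block-generalized classifiers of Roy, Sarkar, Dutta and Ghosh perfectly separate populations that differ in the joint distributions of groups of variables. Their theorem requires the groups to be known. We keep the sample size fixed and assume only that the groups belong to a given list of overlapping candidates of bounded size. For every such list, we determine the minimax misclassification probability up to a constant rescaling of the separation between the populations and a constant prefactor. In particular, for weakly dependent variables and separation proportional to the dimension $d$, perfect classification can be guaranteed if and only if $o(d)$ variables can be discarded so that $o(d^2)$ candidates remain. The optimal rate is attained by an average distance classifier built from unbiased estimators of cumulants. It never estimates the groups, and it reduces to the earlier classifier when they are known.
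\end{abstract}

\section{Introduction}\label{intro}

Suppose that we have a training sample $\cX_j$ of $n_j$ independent observations from a distribution $\bF_j$ on $\mathbb{R}^d$, for $1\le j\le J$, and wish to label a new observation $\bZ$. Put $\cX=\cup_j\cX_j$, $n=\sum_jn_j$ and $n_0=\min_jn_j$. In the HDLSS asymptotic regime, $n$ is fixed while $d\to\infty$, and \emph{perfect classification} means that the misclassification probability tends to zero. Euclidean distances concentrate in this regime \citep{HMN}. As a result, the scale-adjusted average distance (SAVG) classifier of \citet{CH} and the nearest neighbor classifier based on mean absolute differences of distances (NN-MADD) of \citet{PMG} rely on differences in location or scale.

\citet{RSDG} went well beyond such differences. They split the variables into $b$ groups of sizes $d_1,\dots,d_b$, and ran these two classifiers with the dissimilarity
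\[
h_b(\bu,\bv)=\phi\Big[\frac1b\sum_{i=1}^b\gamma\big(d_i^{-1}\|\bu_i-\bv_i\|^2\big)\Big],
\]
where $\phi$ and $\gamma$ are continuous, increasing and zero at zero. The resulting rules are called bgSAVG and NN-bgMADD. For independent $\bU\sim\bF_j$ and $\bV\sim\bF_{j'}$, let $\tilde h_b(j,j')$ be obtained from $h_b(\bU,\bV)$ by replacing each summand with its mean. Their main result (Theorem 3.4) gives perfect classification for $n_0\ge2$ under four assumptions:
\begin{itemize}
\item[(A4)] the group sizes are at most a constant $d_0$;
\item[(A5)] the summands have second moments at most a constant $c_2$;
\item[(A6)] the pairwise correlations of the summands add up to $o(b^2)$;
\item[(A7)] $\tilde\xi_b(j,j')=\tilde h_b(j,j')-\frac12\{\tilde h_b(j,j)+\tilde h_b(j',j')\}$ has a positive lower limit for $j\ne j'$.
\end{itemize}

The theorem also takes the groups to be \emph{known}. The clustering method proposed in that paper for finding them is not covered by it. The fixed sample size results of \citet{SBG} and \citet{CZ} for two-sample tests likewise use given groups, and the data-adaptive energy classifiers of \citet{RSRD} do not address their selection. \citet{RSDG2} do find informative pairs of variables and prove risk consistency, but they let $n\to\infty$ with $\log d=O(n^\beta)$ for some $\beta<1$. These results leave open how much must be known about the groups when $n$ is fixed. Two examples show the kind of partial knowledge we have in mind.

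\begin{ex}\label{ex1}
The variables are ordered, as in a spectrum or along a chromosome. Each group has at most $k$ variables and fits into a window of $w$ consecutive positions, where $2\le k\le w\le d$. Nothing else is known. The case $w=d$ means that there is no information on the locations of the groups.
\end{ex}

\begin{ex}\label{ex2}
A reference partition into groups of at most three variables is available. Each true group either belongs to it, or is an arbitrary triple containing one of $h$ specified `hub' variables.
\end{ex}

We represent such knowledge by a \emph{list} $\cL$ of candidate groups of size at most $k$, and study an arbitrary list under weak dependence. With $n_0\ge2$, simple variants of bgSAVG and NN-bgMADD remain perfect under (A7) whenever $|\cL|=o(d^{3/2})$. Our main result is a complete answer for $n_0\ge2k$. The critical amount of separation, measured by the total energy distance over the true groups, is of order
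\begin{equation}\label{R}
R(\cL)=\min_{D}\big\{|D|+|\cL_D|^{1/2}\big\},\qquad \cL_D=\{S\in\cL:S\cap D=\emptyset\},
\end{equation}
where $D$ ranges over all sets of variables. We also find the exponential rate at which the minimax error decays beyond this threshold. In Example~\ref{ex1}, perfect classification under (A7) can be guaranteed exactly when $w=o(d^{1/(k-1)})$.

Several of our tools come from earlier work. Kernel versions of joint cumulants and of the interaction measure of \citet{Str} were developed by \citet{BOS} and \citet{LPMB}. We estimate them by the $k$-statistics of \citet{Fis}, and use the uniqueness argument of \citet{Hal}. Our lower bound is a moment method for a randomly planted structure, as in the combinatorial testing problems of \citet{ABDL}. The difficulty of detecting a completely unknown pairing in fixed dimension is familiar from the broken sample problem \citep{BH,JWX}. What is new here is the classifier, its variance bound for arbitrarily overlapping candidates, and a matching lower bound for each list.

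Section~\ref{list} sets up the problem and treats the simple variants. Section~\ref{cum} introduces the cumulant based classifier and states its optimality. Section~\ref{impl} covers the choice of $D$ and returns to the examples, and Section~\ref{conc} lists some open questions. The proofs are in Appendix~\ref{app}, and Appendix~\ref{nota} collects the notation.

\section{Classifiers Based on a List of Candidate Groups}\label{list}

To treat known and unknown groups together, we write $\bu=(\bu_1^\top,\dots,\bu_p^\top)^\top$, where the $\bu_i\in\mathbb{R}^{d_i}$ are prescribed sub-vectors of arbitrary dimensions, called \emph{units}. Unless stated otherwise, the units in our examples are single variables, so that $p=d$. A list $\cL$ is a non-empty family of non-empty subsets of $[p]=\{1,\dots,p\}$, each of size at most $k$, and in \eqref{R} we take $D\subseteq[p]$. Known groups correspond to taking the groups as units, $k=1$ and $\cL=\{\{1\},\dots,\{b\}\}$. Throughout, $k$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $k$ and $n$, and may change from line to line.

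For $S\subseteq[p]$, define
\[
h_S(\bu,\bv)=1-\exp\Big(-\sum_{i\in S}d_i^{-1}\|\bu_i-\bv_i\|^2\Big).
\]
Given a non-random set $D$ of discarded units, put $h=\sum_{S\in\cL_D}h_S$. The list version of SAVG (lSAVG) assigns $\bZ$ to a class minimizing
\[
\xi_j(\bZ)=\frac1{n_j}\sum_{\bX\in\cX_j}h(\bZ,\bX)-\frac1{2n_j(n_j-1)}\sum_{\bX,\bX'\in\cX_j}h(\bX,\bX').
\]
The list version of NN-MADD (NN-lMADD) takes a vote among at most $n_0$ nearest neighbors with respect to
\[
\psi(\bZ,\bX)=\frac1{n-1}\sum_{\bX'\in\cX\setminus\{\bX\}}|h(\bZ,\bX')-h(\bX,\bX')|.
\]

\subsection{Measures of Separation and Dependence}

Let $t=(t_1,\dots,t_p)$ have independent components $t_i\sim N(\mathbf0,2d_i^{-1}\mathbf I_{d_i})$. For complex functions of $t$, put $\langle f,g\rangle=\mathrm{Re}\,\E_t(f\bar g)$, with norm $\|\cdot\|$. With $\iota=\sqrt{-1}$, define the following functions of $t$:
\[
\chi_S(\bu)=\exp\Big(\iota\sum_{i\in S}t_i^\top\bu_i\Big),\qquad m_{j,S}=\int\chi_S(\bu)\,d\bF_j(\bu).
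\]
Then $h_S(\bu,\bv)=1-\langle\chi_S(\bu),\chi_S(\bv)\rangle$. Write $\tilde h_S(j,j')=\E h_S(\bU,\bV)$ for independent $\bU\sim\bF_j$ and $\bV\sim\bF_{j'}$. The energy distance carried by $S$ is
\[
e_S(j,j')=\tilde h_S(j,j')-\tfrac12\{\tilde h_S(j,j)+\tilde h_S(j',j')\}=\tfrac12\|m_{j,S}-m_{j',S}\|^2\in[0,1].
\]
We measure separation by
\[
\cE=\min_{j\ne j'}\ \max_{\cC}\ \sum_{S\in\cC}e_S(j,j'),
\]
where $\cC$ runs over families of pairwise disjoint members of $\cL$. A maximizing family plays the role of the unknown true groups, and it may depend on the pair of classes. At most $|D|$ of its members meet $D$, so it satisfies
\begin{equation}\label{loss}
\sum_{S\in\cC\cap\cL_D}e_S(j,j')\ge\cE-|D|.
\end{equation}

To measure dependence, consider symmetric matrices $(a_{ii'})$ with entries in $[0,1]$ and unit diagonal such that
\begin{equation}\label{dep}
\sup_t|m_{j,P\cup Q}-m_{j,P}\,m_{j,Q}|\le a(P,Q):=\max_{i\in P,\,i'\in Q}a_{ii'}
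\end{equation}
for every $j$ and all disjoint non-empty $P,Q\subseteq[p]$ with $|P|+|Q|\le2k$. The left side is at most one, so such matrices exist. Let $\Lambda$ be the least possible value of $\max_i\sum_{i'}a_{ii'}^{1/k}$. None of our classifiers uses $\Lambda$ or the matrix. The simplest case is the following.
\begin{itemize}
\item[(B)] Each $\bF_j$ is a product measure over some partition of $[p]$ into sets of at most $k$ units.
\end{itemize}
These partitions are unknown, may vary with $j$, and need not come from $\cL$. Under (B) we have $\Lambda\le Jk$: take $a_{ii'}=1$ if $i$ and $i'$ share a set in one of the partitions, and $a_{ii'}=0$ otherwise. The next lemma relates $\cE$ and $\Lambda$ to the earlier assumptions.

\begin{lem}\label{link}
(a) If (A4), (A5) and (A7) hold for some $\phi$, $\gamma$ and some partition whose groups belong to $\cL$, then $\liminf_{d\to\infty}\cE/d>0$.\\
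(b) If for each class the units can be ordered so that their strong mixing coefficients are bounded by a non-increasing sequence $\alpha(l)$, then $\Lambda\le1+C\sum_{l=1}^p\alpha(l)^{1/k}$.
\end{lem}

Thus $\Lambda$ is bounded for a stationary Gaussian autoregression observed in an unknown order. Also, $\Lambda=o(p)$ under the $\rho$-mixing condition that \citet{RSDG} use to verify (A6). Our dependence condition is not implied by (A6), and some change of this kind is unavoidable.

\begin{rmk}\label{A6}
There are a list of $3d/2$ sets of size at most two, and two models satisfying (A4)--(A7) with groups from this list, such that every classifier has misclassification probability at least $2^{-n-3}$ in one of the models.
\end{rmk}

\subsection{Behavior of List Based Classifiers in the HDLSS Regime}

Let $r_i(D)$ be the number of members of $\cL_D$ that contain $i$, and let $r(D)=\max_ir_i(D)$.

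\begin{thm}\label{simple}
If $n_0\ge2$, $\cE>0$ and $|D|\le\cE/2$, then the misclassification probabilities of lSAVG and NN-lMADD are at most $C\Lambda\,\cE^{-2}\sum_ir_i(D)^2$. In particular, if $\Lambda$ is bounded, $\liminf\cE/d>0$ and $|\cL|=o(d^{3/2})$, then both are perfect with $D=\{i:r_i(\emptyset)>\sqrt d\}$.
\end{thm}

\section{Further Generalization Using Cumulants}\label{cum}

The factor $\sum_ir_i(D)^2$ appears because $h_S$ and $h_{S'}$ are typically correlated as soon as $S$ and $S'$ overlap. We want to replace it with $|\cL_D|$. This requires removing all lower order effects from each summand, although with fixed $n$ these effects cannot be estimated consistently. Unbiased estimators of cumulants remove them exactly.

For $1\le|S|\le k$, let $\pi$ run over the partitions of $S$, and put $\mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$. The joint cumulant of $\{\chi_{\{i\}}(\bU):i\in S\}$ for $\bU\sim\bF_j$ is
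\[
\kappa_{j,S}=\sum_\pi\mu(\pi)\prod_{B\in\pi}m_{j,B}.
\]
It has the symmetric estimator
\[
K_S(\bx_1,\dots,\bx_k)=\sum_\pi\mu(\pi)\frac{(k-|\pi|)!}{k!}\sum_{\substack{\nu:\pi\to[k]\\ \nu\text{ injective}}}\ \prod_{B\in\pi}\chi_B(\bx_{\nu(B)}),
\]
whose arguments are $k$ full observations. This estimator is unbiased under every distribution, and has the following stronger property.

\begin{lem}\label{degen}
Let $P$ be a non-empty proper subset of $S$. Fix arbitrary values of the $k$ arguments of $K_S$ on the units in $S\setminus P$, and let their restrictions to $P$ be i.i.d.\ from any distribution. Then $\E K_S=0$ for every $t$.
\end{lem}

A single test observation does not allow us to estimate the cumulants of its class. We therefore combine it with training observations from both classes. Let $n_0\ge2k$ and $j<j'$. For distinct sample members $\bX_1,\dots,\bX_{2k}\in\cX_j$ and $\bY_1,\dots,\bY_{2k}\in\cX_{j'}$, define
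\begin{align}
A_S&=K_S(\bX_1,\dots,\bX_k)-K_S(\bY_1,\dots,\bY_k),\notag\\
H_S(\bz)&=\sum_{l=0}^{k-1}K_S(\bz,\bX_{k+1},\dots,\bX_{k+l},\bY_{k+l+1},\dots,\bY_{2k-1}),\notag\\
U_S&=\big\langle A_S,\ H_S(\bZ)-\tfrac12H_S(\bX_{2k})-\tfrac12H_S(\bY_{2k})\big\rangle.\label{US}
\end{align}
Let $\cS_D$ be the family of non-empty subsets of members of $\cL_D$. Define $T_{jj'}(\bZ)$ as the average of $\sum_{S\in\cS_D}U_S$ over all ordered choices of the $4k$ training observations, and put $T_{j'j}=-T_{jj'}$. The cumulant based SAVG (cSAVG) classifier is
\[
\delta_{\rm cSAVG}(\bZ)=\operatorname*{arg\,max}_{1\le j\le J}\ \min_{j'\ne j}T_{jj'}(\bZ).
\]
We write $\Delta_{\rm cSAVG}$ for its misclassification probability.

Each $U_S$ is a polynomial in the numbers $\exp(-d_i^{-1}\|\bu_i-\bv_i\|^2)$, $i\in S$, over pairs of observations $\bu,\bv$. Given these numbers, the classifier needs $O(|\cL_D|)$ arithmetic operations. For known groups and $D=\emptyset$, expanding \eqref{US} gives $T_{jj'}=\xi_{j'}-\xi_j$. In that case cSAVG is exactly bgSAVG with $\gamma(t)=1-e^{-t}$ and $\phi(t)=t$, and the requirement $n_0\ge2k$ becomes $n_0\ge2$.

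\subsection{Behavior of the Cumulant Based Classifier in the HDLSS Regime}

\begin{lem}\label{mv}
If $\bZ\sim\bF_j$ and $j'\ne j$, then\\
(a) $\E T_{jj'}(\bZ)=\frac12\sum_{S\in\cS_D}\|\kappa_{j,S}-\kappa_{j',S}\|^2\ge c(\cE-|D|)$, and\\
(b) $\Var\,T_{jj'}(\bZ)\le C\Lambda^k|\cL_D|$.
\end{lem}

The overlaps among candidates no longer enter the variance bound. This leads to the following error bounds.

\begin{thm}\label{upper}
Let $n_0\ge2k$, $\cE>0$ and $|D|\le\cE/2$. Then\\
(a) $\Delta_{\rm cSAVG}\le C\Lambda^k|\cL_D|/\cE^2$, and\\
(b) under (B), $\Delta_{\rm cSAVG}\le8(J-1)\exp\big[-c\min\{\cE^2/|\cL_D|,\ \cE/r(D)\}\big]$.
\end{thm}

\subsection{Optimality for Every List}

Consider two classes with equal prior probabilities, and define the minimax misclassification probability
\[
\cM(s)=\inf_\delta\ \sup\big\{\Delta_\delta(\bF_1,\bF_2):\ \text{(B) holds and }\cE\ge s\big\}.
\]
The infimum is over all classifiers, which may use $\cL$ and $s$, and an empty supremum is zero. The list enters our main theorem through
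\[
N(u)=\min\{|\cL_D|:|D|\le u\}\qquad\text{and}\qquad I(u)=u^2/N(u),
\]
where $u>0$ and $I(u)=\infty$ if $N(u)=0$.

\begin{thm}\label{main}
Let $n_0\ge2k$. There are constants $c,C>0$, depending only on $k$ and $n$, such that for every list $\cL$ and every $s\ge1$,
\[
\tfrac18\,e^{-I(Cs)}\ \le\ \cM(s)\ \le\ 8\,e^{-I(cs)}.
\]
Moreover, $\cM(s)\ge\frac12-\frac12I(Cs)^{1/4}$. The upper bound is attained by cSAVG with a set $D$ that depends only on $\cL$ and $s$.
\end{thm}

For perfect classification alone, the classifier need not know $s$.

\begin{cor}\label{iff}
Let $n_0\ge2k$ and $R=R(\cL)$.\\
(a) If $D$ attains the minimum in \eqref{R}, then $\Delta_{\rm cSAVG}\le C\Lambda^kR^2/\cE^2$ for all $\bF_1,\dots,\bF_J$.\\
(b) Let $R\to\infty$ and $s_d>0$. Then $\cM(s_d)\to0$ if $s_d/R\to\infty$, and $\cM(s_d)\to\frac12$ if $s_d/R\to0$. Further, $\cM(\eta s_d)\to0$ for every $\eta>0$ if and only if $s_d/R\to\infty$.\\
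(c) Let $R\to\infty$. Then $\cM(\eta d)\to0$ for every $\eta>0$ if and only if there are sets $D$ with
\[
|D|=o(d)\qquad\text{and}\qquad|\cL_D|=o(d^2).
\]
\end{cor}

By part (a) and Lemma~\ref{link}, when $\Lambda$ is bounded and $n_0\ge2k$, the known partition in the theorem of \citet{RSDG} can be replaced with any list that contains it and satisfies the condition in (c). This condition cannot be relaxed. When the units are single variables and $s$ is proportional to $d$, the populations in our lower bound consist of independent groups and satisfy (A4)--(A7) with $\gamma(t)=1-e^{-t}$ and $\phi(t)=t$. They would be classified perfectly if their groups were revealed.

\section{Choice of the Discarded Variables and Examples}\label{impl}

The minimum in \eqref{R} need not be computed exactly. For an integer $r\ge1$, go through $\cL$ once, and retain a set unless this would put some unit in more than $r$ retained sets. Let $\cG_r$ be the retained family, and let $D_r$ consist of the units lying in exactly $r$ of its members. Every rejected set meets $D_r$, so
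\begin{equation}\label{greedy}
\cL_{D_r}\subseteq\cG_r\qquad\text{and}\qquad|D_r|\le k|\cG_r|/r.
\end{equation}
Note that $1\le R\le p$. If $r=\lceil R\rceil$ and $D$ attains \eqref{R}, then
\[
|\cG_r|\le r|D|+|\cL_D|\le2R|D|+(R-|D|)^2\le2R^2.
\]
Hence $|D_r|+|\cL_{D_r}|^{1/2}\le(2k+2)R$. The best of $D_1,\dots,D_p$ can be found in time polynomial in $p$ and $|\cL|$, and Corollary~\ref{iff}(a) holds for it with a larger constant.

In Example~\ref{ex1}, we have $|\cL|\le Cdw^{k-1}$. Take $\lfloor d/w\rfloor\ge d/(2w)$ disjoint windows. If $|D|\le d/(8k)$, at least $d/(4w)$ of them lose at most $w/(2k)$ variables. Each of these keeps at least $\max\{k,w/2\}$ variables, and hence at least $\{w/(2k)\}^k$ candidates. Therefore
\[
N(u)\asymp dw^{k-1}\ \text{ for }u\le d/(8k),\qquad R\asymp\min\{d,(dw^{k-1})^{1/2}\}.
\]
The condition in Corollary~\ref{iff}(c) becomes $w=o(d^{1/(k-1)})$. When it holds, $-\log\cM(\eta d)$ is of exact order $d/w^{k-1}$ for each small fixed $\eta$. The case $w=d$ shows that no data driven grouping can guarantee perfect classification under (A4)--(A7) alone when $n$ is fixed.

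The list only has to contain informative parts of the true groups. For instance, Example~2 of \citet{RSDG} has independent Gaussian blocks of size ten, with correlation $0.3$ in one class and $0.7$ in the other. Suppose we know only that each block fits into a window of length $w$. The list of pairs that fit into such a window gives $\cE\asymp d$ and $\Lambda\le10$. So four observations per class yield an error of $O(w/d)$.

In Example~\ref{ex2}, the list has order $hd^2$ members. Discarding the hubs gives $R\le h+\sqrt d$, so $h=o(d)$ suffices. Thus the size of a list does not by itself determine its usefulness.

Finally, for known groups we have $R=\sqrt b$ and $\cE=b\min_{j\ne j'}\tilde\xi_b(j,j')$, with $\gamma(t)=1-e^{-t}$ and $\phi(t)=t$. For bounded $\Lambda$, the condition for perfect classification is $\sqrt b\,\tilde\xi_b\to\infty$, whatever the group sizes. This agrees with the exponent $1/2$ indicated in the concluding section of \citet{RSDG}.

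\section{Concluding Remarks}\label{conc}

We have determined which lists of candidate groups permit perfect classification with a fixed training sample, and how fast the error can decay for each list. The optimal classifier uses $2k$ observations per class. We do not know whether fewer suffice when $k\ge2$, as Theorem~\ref{simple} covers $n_0=2$ only under a stronger condition on the list. The threshold $R(\cL)$ applies whenever $\Lambda$ is bounded, whereas the exponential upper bound has been proved only under (B). Our constants are not optimized, and we have not studied the classifiers numerically. The sharp dependence on $n$ and $k$ remains open.

\appendix
\section{Proofs and Mathematical Details}\label{app}

We first record two tools. Let $\bW$ be an array of at most $n+1$ independent rows, each drawn from one of the classes. Call $f(\bW)$ \emph{trigonometric on $S$} if
\[
f(\bW)=\int\exp\Big(\iota\sum_l\sum_{i\in S}\tau_{li}^\top\bW_{li}\Big)\,\lambda(d\tau)
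\]
for a complex measure $\lambda$ of total variation at most $C$. Up to the value of $C$, this class is closed under conjugation and under sums and products of boundedly many terms. It contains $h_S$ and $U_S$.

Let $P,Q$ be as in \eqref{dep}, and obtain $\bW^*$ by replacing the columns of $\bW$ in $P$ with those of an independent copy of $\bW$. The mean of each exponential above is a product over the rows. Applying \eqref{dep} to one row at a time gives $|\E f(\bW)-\E f(\bW^*)|\le Ca(P,Q)$ for $f$ trigonometric on $P\cup Q$. For two real functions $f,g$ of this type, it follows that
\begin{equation}\label{decouple}
\big|\Cov\{f(\bW),g(\bW)\}-\Cov\{f(\bW^*),g(\bW^*)\}\big|\le Ca(P,Q).
\end{equation}

The second tool is a Bernstein-type bound. Inequalities of this kind are known \citep{Mau,GS}, and we derive the form we need. For a real random variable, $\|\cdot\|_\ell$ denotes the $L^\ell$ norm.

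\begin{lem}\label{bern}
Let $f$ be a finite sum of terms with values in $[-1,1]$, each depending on at most $K$ of the independent random elements $W_1,\dots,W_M$. Suppose that each $W_i$ enters at most $r$ terms. Then, for real $\ell\ge2$,
\[
\|f-\E f\|_\ell\le5\sqrt{K\ell\,\Var f}+24Kr\ell.
\]
\end{lem}

\begin{proof}
For a function $g$ of independent variables, let $g^{(i)}$ be its value after the $i$-th variable is replaced with an independent copy. Put $V^+(g)=\sum_i\E'(g-g^{(i)})_+^2$, where $\E'$ integrates over the copies. Theorem~2 of \citet{BBLM} gives, for real $\ell\ge2$,
\begin{equation}\label{bblm}
\|(g-\E g)_+\|_\ell\le\sqrt{3\ell}\,\big\|V^+(g)^{1/2}\big\|_\ell.
\end{equation}
Let $x_i=f-f^{(i)}$ and $G=(\sum_ix_i^2)^{1/2}$. Applying \eqref{bblm} to $f$ and $-f$, and then Jensen's inequality, we get $\|f-\E f\|_\ell\le2\sqrt{3\ell}\,\|G\|_\ell$. The Hoeffding decomposition $f=\sum_Af_A$ has no component with $|A|>K$. So
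\[
\E G^2=2\sum_A|A|\,\E f_A^2\le2K\Var f.
\]

Now view $G$ as a function of the independent pairs $(W_i,W_i')$, where $W_i'$ is the copy used in $f^{(i)}$. Let $b_{il}$ count the terms that involve both $W_i$ and $W_l$, allowing $i=l$. The matrix $(b_{il})$ is symmetric with row sums at most $Kr$, so its operator norm is at most $Kr$. Resampling the $l$-th pair changes $x_i$ by at most $4b_{il}$. If $G>0$, convexity of the Euclidean norm gives $G-G^{(l)}\le4\sum_ib_{il}|x_i|/G$. If $G=0$, then $(G-G^{(l)})_+=0$. Thus $V^+(G)\le16K^2r^2$, and \eqref{bblm} yields
\[
\|G\|_\ell\le\sqrt{2K\Var f}+4Kr\sqrt{3\ell}.
\]
The claim follows because $2\sqrt6<5$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{link}]
(a) Fix $j\ne j'$. For a group $S$ of the partition, let $d_S\le d_0$ be its number of variables, and put $g_S(x)=\gamma(\|x\|^2/d_S)$ on $\mathbb{R}^{d_S}$. Let $\Gamma_{jj'}$ be the average over the $b$ groups of $\E g_S(\bU_S-\bV_S)$, so that $\tilde h_b(j,j')=\phi(\Gamma_{jj'})$. By (A5), all such averages lie in $[0,\sqrt{c_2}]$.

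Fix $\epsilon>0$. By (A5), truncating $g_S$ at $c_2/\epsilon$ changes each expectation by at most $\epsilon$. The truncated function is a constant plus a continuous function vanishing at infinity. The latter is uniformly within $\epsilon$ of $\int e^{\iota t^\top x}q(t)\,dt$ for some bounded, compactly supported $q$ that depends only on $\gamma$, $c_2$, $\epsilon$ and $d_S$. The means of this integral for the class pairs $(j,j)$ and $(j,j')$ differ by
\[
\Big|\int q\,m_{j,S}\,(\bar m_{j,S}-\bar m_{j',S})\,dt\Big|\le C_\epsilon\,e_S(j,j')^{1/2}.
\]
Here $C_\epsilon$ is free of $S$ and $d$, since the density of $(t_i)_{i\in S}$ is bounded below on the support of $q$. Averaging gives
\[
|\Gamma_{jj}-\Gamma_{jj'}|\le4\epsilon+C_\epsilon\Big\{b^{-1}\sum_Se_S(j,j')\Big\}^{1/2},
\]
and the same bound holds for $|\Gamma_{j'j'}-\Gamma_{jj'}|$. Suppose the average energy tends to zero along a subsequence. Then so do both differences, and so does $\tilde\xi_b(j,j')$ by uniform continuity of $\phi$ on $[0,\sqrt{c_2}]$. This contradicts (A7). As $b\ge d/d_0$, the claim follows.

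(b) Let $l$ be the distance between $P$ and $Q$ in the order belonging to class $j$. In this order, split $P\cup Q$ into at most $2k$ maximal runs, each contained in $P$ or in $Q$. Different runs are at distance at least $l$. Complex variables bounded by one, and measurable with respect to a past and a future at distance $l$, have covariance at most $16\alpha(l)$ in modulus \citep[see][]{Bra}. Using this repeatedly, we replace each of $m_{j,P\cup Q}$, $m_{j,P}$ and $m_{j,Q}$ with the product over its runs. The left side of \eqref{dep} is therefore at most $64k\alpha(l)$. For $i\ne i'$, we can take $a_{ii'}=\min\{1,64k\max_j\alpha(l_j)\}$, where $l_j$ is the distance from $i$ to $i'$ in the $j$-th order. Summing over $i'$ gives the result.
\end{proof}

\begin{proof}[\bf Proof of Remark~\ref{A6}]
Let $4$ divide $d$, split the variables into two halves, and split each half into pairs. The list consists of these pairs and all singletons. Given signs $(\sigma_1,\sigma_2)$, let the pairs be independent, with density $1+\sigma_l\,\mathrm{sgn}(xy)$ relative to $N(\mathbf0,\mathbf I_2)$ in half $l$. Label the two equally likely classes by $\pm1$. In model $l$, $\sigma_l$ is the label, and the other sign is drawn uniformly and afresh for each observation.

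Take as groups the pairs in half $l$ and the singletons in the other half. These groups are pairwise independent, and (A4)--(A7) hold with $\gamma(t)=1-e^{-t}$ and $\phi(t)=t$. In either model, with probability $2^{-n-2}$, both signs equal the label for every training observation while $\bZ$ has signs $(1,-1)$. Given this event, the data have the same distribution in the two models, but the labels of $\bZ$ differ. So the two misclassification probabilities add up to at least $2^{-n-2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{simple}]
For two independent observations, $|\Cov(h_S,h_{S'})|\le C\max_{i\in S,i'\in S'}a_{ii'}$. This follows from \eqref{decouple} if $S$ and $S'$ are disjoint, and from $a_{ii}=1$ otherwise. Hence
\[
\Var\,h\le C\sum_{i,i'}a_{ii'}r_i(D)r_{i'}(D)\le C\Lambda\sum_ir_i(D)^2.
\]
By Chebyshev's inequality, outside an event of the stated probability, all values of $h$ between two observations are within $\eta=\cE/(8n)$ of their means $\tilde h(\cdot,\cdot)$. Assume this, and let $\bZ\sim\bF_j$ and $j'\ne j$. By \eqref{loss},
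\[
2\tilde h(j,j')-\tilde h(j,j)-\tilde h(j',j')\ge\cE.
\]
Therefore $\xi_{j'}(\bZ)-\xi_j(\bZ)\ge\cE/2-3\eta>0$. Next, $\psi(\bZ,\bX)\le2\eta$ for $\bX\in\cX_j$. For $\bX\in\cX_{j'}$, keeping one $\bX'$ from each of the classes $j$ and $j'$ gives $\psi(\bZ,\bX)\ge\cE/(n-1)-2\eta>2\eta$. Both classifiers are thus correct. For the last assertion, note that $|D|\le k|\cL|/\sqrt d=o(d)$ and $\sum_ir_i(D)^2\le k\sqrt d\,|\cL|=o(d^2)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{degen}]
Let $g(\by_1,\dots,\by_k)$ be the expectation in question, where the $\by_l$ are the fixed values on $S\setminus P$. The function $g$ is symmetric. For any distribution $\mathbf G$ on these units, unbiasedness shows that $\int g\,d\mathbf G^k$ is the joint cumulant under a law for which $P$ and $S\setminus P$ are independent. Such a cumulant is zero. Take $\mathbf G=\sum_lw_l\delta_{\by_l}$. The integral is then a homogeneous polynomial in $(w_1,\dots,w_k)$ that vanishes on the simplex, and hence vanishes identically. Its coefficient of $w_1\cdots w_k$ is $k!\,g(\by_1,\dots,\by_k)$.
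\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{mv}]
Take $j<j'$, and let $\bZ$ come from either class. The statistic $T_{jj'}$ is an average of variables distributed as $f=\sum_{S\in\cS_D}U_S$. So it has the same mean as $f$, and for $\ell\ge1$,
\begin{equation}\label{avg}
\|T_{jj'}-\E T_{jj'}\|_\ell\le\|f-\E f\|_\ell.
\end{equation}

(a) Fix $t$. Let $\theta_l$ be the mean of $K_S$ at $k$ independent arguments, of which $l$ come from $\bF_j$ and the rest from $\bF_{j'}$. The mean of $H_S(\bZ)$ is $\sum_{l=0}^{k-1}\theta_{l+1}$ if $\bZ\sim\bF_j$, and $\sum_{l=0}^{k-1}\theta_l$ if $\bZ\sim\bF_{j'}$. These sums differ by $\theta_k-\theta_0=\kappa_{j,S}-\kappa_{j',S}$. The second factor in \eqref{US} therefore has mean $\pm\frac12(\kappa_{j,S}-\kappa_{j',S})$, with the plus sign for $\bZ\sim\bF_j$. It is independent of $A_S$, whose mean is $\kappa_{j,S}-\kappa_{j',S}$. This proves the equality.

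The cumulants are bounded by $C$, and $m_{j,S}=\sum_\pi\prod_{B\in\pi}\kappa_{j,B}$. Consequently,
\[
e_S(j,j')\le C\sum_{\emptyset\ne B\subseteq S}\|\kappa_{j,B}-\kappa_{j',B}\|^2.
\]
Sum this over the sets $S$ in \eqref{loss}. As they are disjoint, no $B$ occurs twice, and the inequality follows.

(b) Fix $S,S'\in\cS_D$. For non-empty $P\subseteq S'\setminus S$ and $Q=(S\cup S')\setminus P$, we claim that
\begin{equation}\label{cut}
|\Cov(U_S,U_{S'})|\le Ca(P,Q).
\end{equation}
Let $\bW$ consist of the $4k+1$ observations in \eqref{US}, and resample its columns in $P$ to get $\bW^*$. Then $U_S(\bW^*)=U_S(\bW)$. If $P=S'$, then $U_{S'}(\bW^*)$ is independent of $\bW$. Otherwise, condition on $\bW$ and on the new entries of all rows that do not appear in $A_{S'}$. By Lemma~\ref{degen}, both terms of $A_{S'}(\bW^*)$ have conditional mean zero, so $\E\{U_{S'}(\bW^*)\mid\bW\}=0$. In both cases the covariance at $\bW^*$ is zero, and \eqref{decouple} gives \eqref{cut}.

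Suppose that $m=|S'\setminus S|\ge1$, and put $V_0=S$. For $l=1,\dots,m$, let $w_l=a(S'\setminus V_{l-1},V_{l-1})$. Choose $v_l\in S'\setminus V_{l-1}$ at which this maximum is attained, and put $V_l=V_{l-1}\cup\{v_l\}$. Inequality \eqref{cut} applies with $P=S'\setminus V_{l-1}$ for every $l$. Since $w_l\le1$ and $m\le k$,
\[
|\Cov(U_S,U_{S'})|\le C\min_lw_l\le C\prod_{l=1}^mw_l^{1/k}\le C\prod_{l=1}^m\ \sum_{i\in V_{l-1}}a_{iv_l}^{1/k}.
\]
Given $S$, the set $S'$ is determined by $S'\cap S$ and $(v_1,\dots,v_m)$. Summing the last product over $v_m$, then over $v_{m-1}$, and so on, gives at most $(2k\Lambda)^m$. There are at most $2^k$ choices of $S'\cap S$, and each term with $m=0$ is at most $C$. Thus $\sum_{S'}|\Cov(U_S,U_{S'})|\le C\Lambda^k$. As $|\cS_D|\le2^k|\cL_D|$, we obtain
\begin{equation}\label{varf}
\Var f\le C\Lambda^k|\cL_D|,
\end{equation}
and \eqref{avg} completes the proof.
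\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{upper}]
Let $\bZ\sim\bF_j$. By antisymmetry, the classifier is correct if $T_{jj'}>0$ for every $j'\ne j$. Lemma~\ref{mv} gives $\E T_{jj'}\ge c\cE$, and (a) follows from Chebyshev's inequality.

Under (B), split each of the $4k+1$ observations in \eqref{US} according to the partition of its class. The pieces are independent. Each $U_S$ is bounded by $C$ and involves at most $k(4k+1)$ pieces, and each piece enters at most $k2^kr(D)$ of the $U_S$. Since $\Lambda\le Jk$, Lemma~\ref{bern}, \eqref{avg} and \eqref{varf} give
\[
\|T_{jj'}-\E T_{jj'}\|_\ell\le C\big\{(\ell|\cL_D|)^{1/2}+\ell\,r(D)\big\},\qquad\ell\ge2.
\]
Take $\ell=c\min\{\cE^2/|\cL_D|,\cE/r(D)\}$, with $c$ so small that the right side is at most $\E T_{jj'}/e$. If $\ell\ge2$, Markov's inequality gives $\mathrm P(T_{jj'}\le0)\le e^{-\ell}$. If $\ell<2$, then $8e^{-\ell}>1$. A union bound over $j'$ proves (b).
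\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
\emph{Upper bound.} Let $D'$ attain $N=N(s/4)$. If $N=0$, then \eqref{loss} shows that no model has $\cE\ge s$. Otherwise, add to $D'$ the units with $r_i(D')>4kN/s$, of which there are at most $s/4$. The resulting set $D$ satisfies $|D|\le s/2$, $|\cL_D|\le N$ and $r(D)\le4kN/s$. Theorem~\ref{upper}(b) bounds the error by $8\exp(-c's^2/N)$ for a constant $c'$. This is at most $8e^{-I(cs)}$ with $c=\min\{1/4,\sqrt{c'}\}$.

\medskip\noindent
\emph{Lower bound, Step 1: the populations.} Let $\zeta_1,\dots,\zeta_p$ be independent $N(0,1)$ variables. Let $\bF_1$ be the law of the vector whose $i$-th unit has all its entries equal to $\zeta_i$. Put $\theta=1/(2000n)$. For a family $\cC$ of $m$ disjoint members of $\cL$, let $\bF_2$ have density
\[
\prod_{S\in\cC}\Big(1+\theta\prod_{i\in S}\mathrm{sgn}\,\zeta_i\Big)
\]
relative to $\bF_1$. Then (B) holds. The sum $\tau$ of the entries of $t_i$ is $N(0,2)$ whatever $d_i$ is. So for $S\in\cC$,
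\[
e_S(1,2)=\tfrac12\theta^2c_0^{|S|},\qquad c_0=\E_\tau\big|\E\{\mathrm{sgn}(\zeta_1)e^{\iota\tau\zeta_1}\mid\tau\}\big|^2\in(0,1].
\]
With $m=\lceil2s/(\theta^2c_0^k)\rceil$, we have $\cE\ge s$. Put $u=4k^2m$. Since $s\ge1$, we can fix the constant $C$ of the theorem so that $Cs\ge2u$. Write $I=I(Cs)$. We may assume that $N(Cs)\ge1$, since otherwise $I=\infty$ and there is nothing to prove.

\medskip\noindent
\emph{Step 2: a random choice of groups.} Now let $N=N(u)$. We have $N>u$, for otherwise discarding one more unit from each remaining candidate would give $N(2u)=0$. Hence $r=\lceil kN/u\rceil\le2kN/u$. If $|\cG_r|<N$, then \eqref{greedy} gives $|D_r|\le u$ and $|\cL_{D_r}|<N$, contrary to the definition of $N$. So there is a family $\cG\subseteq\cG_r$ of exactly $N$ sets, and each unit lies in at most $r$ of them.

Build $\cC$ in $m$ steps, each time choosing uniformly among the members of $\cG$ that are disjoint from all earlier choices. At most $mkr\le N/2$ members are ever excluded. A given set is therefore chosen at a given step with conditional probability at most $2/N$. A union bound over the assignments of sets to steps yields
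\begin{equation}\label{spread}
\mathrm P(\mathcal T\subseteq\cC)\le q^{|\mathcal T|}\quad\text{for all }\mathcal T\subseteq\cG,\qquad\text{where }q=2m/N.
\end{equation}

\medskip\noindent
\emph{Step 3: an exponential moment.} Let $f(x)=q\sum_{S\in\cG}\prod_{i\in S}x_i$ for $x$ uniform on $\{-1,1\}^p$. Then $\E f=0$, and $v=\Var f=4m^2/N$ satisfies $kv\le I$. Since $kqr\le1$, Lemma~\ref{bern} applied to $f/q$ gives $\|f\|_\ell\le5\sqrt{\ell I}+24\ell$. This bound also holds for $\ell=1$. Put $y=\sqrt{eI}/40$. Using $(a+b)^\ell\le(2a)^\ell+(2b)^\ell$ and $\ell^\ell\le e^\ell\ell!$, we get
\begin{equation}\label{mgf}
\E e^{|f|/400}\le\sum_{\ell\ge0}\frac{y^\ell}{\sqrt{\ell!}}+\sum_{\ell\ge1}\Big(\frac{48e}{400}\Big)^\ell\le\sqrt2\,e^{y^2}+\frac12\le2e^{I}.
\end{equation}
The first series was bounded by the Cauchy--Schwarz inequality with weights $2^{-\ell}$.

\medskip\noindent
\emph{Step 4: moments of the likelihood ratios.} From now on, $\E$ refers to the law under which all $n+1$ observations come from $\bF_1$. The signs $\sigma_{li}$ of unit $i$ in observation $l$ are then independent and uniform. Suppose that $\bZ$ has label $j\in\{1,2\}$, and let $O_j$ index the observations drawn from $\bF_2$, so that $1\le|O_j|\le n$. The likelihood ratio of the data, averaged over $\cC$, is
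\[
L_j=\E_{\cC}\prod_{S\in\cC}(1+g_S)=\sum_{\mathcal T\subseteq\cG}\mathrm P(\mathcal T\subseteq\cC)\prod_{S\in\mathcal T}g_S,
\qquad g_S=\sum_{\emptyset\ne A\subseteq O_j}\theta^{|A|}\prod_{i\in S}\prod_{l\in A}\sigma_{li}.
\]
For functions of the signs, write $g\preceq g'$ if every coefficient in the multilinear expansion of $g'-g$ is non-negative. Such inequalities between functions $\succeq0$ can be multiplied. They are also preserved by $\E$, which extracts the constant coefficient. By \eqref{spread},
\[
1\preceq L_j\preceq\prod_{S\in\cG}(1+qg_S)\preceq\exp\Big(q\sum_{S\in\cG}g_S\Big).
\]
In particular, $\E(L_1L_2)\ge1$.

Next, $q\sum_Sg_S=\sum_A\theta^{|A|}f(\sigma_A)$, where each vector $\sigma_A=(\prod_{l\in A}\sigma_{li})_{i\le p}$ is uniform on $\{-1,1\}^p$. The weights $\theta^{|A|}$ add up to $\beta=(1+\theta)^{|O_j|}-1\le1/1600$. By convexity of the exponential function,
\begin{equation}\label{Lmom}
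\E L_j^\ell\le\E\exp\Big(\ell q\sum_{S\in\cG}g_S\Big)\le\E e^{\ell\beta f},\qquad\ell=2,3.
\end{equation}

\medskip\noindent
\emph{Step 5: conclusion.} The minimax error is at least the Bayes error for the random family $\cC$. That is, $\cM(s)\ge\frac12\E\min(L_1,L_2)$. By the Cauchy--Schwarz inequality, \eqref{mgf} and \eqref{Lmom},
\[
1\le\{\E(L_1L_2)\}^2\le\E\min(L_1,L_2)\cdot\E(L_1^3+L_2^3)\le4e^I\,\E\min(L_1,L_2).
\]
Hence $\cM(s)\ge e^{-I}/8$. The remaining bound is trivial for $I>1$. For $I\le1$, we use $e^x-1\le|x|e^{|x|}$ and $\E L_j=1$ to get
\[
\E(L_j-1)^2\le\E e^{2\beta f}-1\le2\beta\sqrt v\,\big(\E e^{4\beta|f|}\big)^{1/2}\le\sqrt I.
\]
Therefore $\cM(s)\ge\frac12-\frac14\E|L_1-L_2|\ge\frac12-\frac12I^{1/4}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{iff}]
(a) If $\cE\ge2R$, apply Theorem~\ref{upper}(a). Otherwise the bound holds with $C\ge4$.

(b) Under (B), $\Lambda$ is bounded, so (a) gives $\cM(s)\le CR^2/s^2$. Conversely, \eqref{R} shows that $N(u)\ge R^2/4$, and hence $I(u)\le4u^2/R^2$, for $u\le R/2$. Since $\cM$ is non-increasing, Theorem~\ref{main} gives
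\[
\cM(s)\ge\tfrac12-C\{\max(s,1)/R\}^{1/2}
\]
whenever $\max(s,1)/R$ is small enough. A constant classifier shows that $\cM(s)\le\frac12$. This proves the two limits. If $s_d/R$ is bounded along a subsequence, the same inequality gives $\cM(\eta s_d)\ge1/4$ eventually along it, for a small enough $\eta>0$.

(c) Take $s_d=d$ in (b). By \eqref{R}, the stated condition is equivalent to $R=o(d)$.
\end{proof}

\section{Notations}\label{nota}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\emph{Symbol}&\emph{Meaning}\\\hline
$p$, $k$&number of units, and bound on the number of units in a candidate\\
$\cL$, $\cL_D$&list of candidates, and the candidates that avoid $D$\\
$\cS_D$&non-empty subsets of members of $\cL_D$\\
$r_i(D)$, $r(D)$&number of members of $\cL_D$ containing $i$, and its maximum\\
$e_S$, $\cE$&energy distance of a group, and total separation\\
$\Lambda$&index of dependence among units\\
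$\kappa_{j,S}$, $K_S$&joint cumulant, and its unbiased estimator\\
$R$, $I$&critical separation and error exponent of the list\\
$\cM(s)$&minimax misclassification probability at separation $s$\\\hline
\end{tabular}
\end{center}

\end{document}
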